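# Strong Structural Controllability of Diffusively Coupled Networks: A Sharper Bound Based on Disjoint Paths and Collective Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider leader-follower networks under Laplacian dynamics, where each directed edge has its own arbitrary positive weight. Let $\gamma$ be the smallest rank of the controllability matrix over all such weights. Yazıcıoğlu, Shabbir, Abbas, and Koutsoukos bounded $\gamma$ from below by combining distances with zero forcing. We replace distances with shortest systems of disjoint paths, and zero forcing with a rule under which several nodes force together. The resulting bound is never smaller than theirs, and on a family of three-leader networks with $n$ nodes it equals $n$ while theirs equals 7. It equals $\gamma$ whenever $\gamma=n$, whenever there is a single leader, and on every crossing-free layered network whose edges point toward a first layer formed by the leaders. With $m$ leaders, it can be computed in $n^{O(m)}$ time. We also show that, already with two leaders and for any fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\gamma\le 6$ from $\gamma\ge n^{1-\varepsilon}$.

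## I. Introduction

In a diffusively coupled network, each agent moves toward its neighbors, and external inputs act on a few agents called leaders. The interaction graph is often known when the coupling strengths are not. It is therefore natural to ask how much controllability the graph alone guarantees. This question has been approached through *equitable partitions* (e.g., [3]), *distances* (e.g., [4], [5], [6]), *zero forcing* (e.g., [7], [8]), and *sign patterns* (e.g., [10], [11], [12]). For the dimension $\gamma$ of the strong structurally controllable subspace (SSCS), the best general lower bound we know of is the combined bound of Yazıcıoğlu, Shabbir, Abbas, and Koutsoukos [1], [2]. It enlarges the leader set by zero forcing and then applies the distance-based bound.

In this paper, we strengthen both steps. The first step becomes *collective forcing*, which finds every node that can be made a leader without changing the controllable subspace for any weights. The second step uses the lengths and signs of *linkages*, which are systems of disjoint paths to the leaders. Our main result, Theorem 4.2, is that the resulting bound lies between the bound of [1] and $\gamma$, and that it recognizes complete strong structural controllability exactly. The improvement can be from a constant to $n$. The new bound is also exact for single-leader networks and for crossing-free layered networks. Like the distance-based bound [9], it takes polynomial time for a fixed number of leaders. Finally, we show that no bound with this running time is exact for all two-leader networks unless P = NP.

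Section II gives the preliminaries. Section III introduces the linkage-based bound, and Section IV combines it with collective forcing. Section V compares the result with the bound of [1] and with $\gamma$. Section VI treats computation, and Section VII concludes.

## II. Preliminaries

### A. Graph Basics

Let $G=(V,E)$ be a simple directed graph with $n$ nodes. An edge $(u,v)$ means that $u$ is influenced by $v$. We then call $u$ an *in-neighbor* of $v$, and $v$ an *out-neighbor* of $u$. The distance $d(u,v)$ is the number of edges on a shortest path from $u$ to $v$, or $\infty$ if there is no path. A path may consist of one node. An undirected edge stands for two opposite edges.

### B. System Model

The leaders form a nonempty set $V_\ell=\{\ell_1,\dots,\ell_m\}$, and the followers form $F=V\setminus V_\ell$. Given positive weights $w:E\to\mathbb R^+$, the dynamics are
$$\dot x=-L_wx+Bu,\qquad B=[\,e_{\ell_1}\ \cdots\ e_{\ell_m}\,].$$
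Here $e_v$ is the unit vector of node $v$. The matrix $-L_w$ has the entry $w(u,v)$ at each edge $(u,v)$, zeros at the other off-diagonal positions, and zero row sums.

As in the model of [1], opposite edges may have different weights. Our lower bounds remain valid if the weights must be symmetric, but the exactness and hardness results use the model as stated.

### C. Strong Structural Controllability

For a matrix $A$, let $\mathcal W(A,V_\ell)$ be the range of $\Gamma=[\,B\ \ AB\ \cdots\ A^{n-1}B\,]$. It is the smallest $A$-invariant subspace containing $e_{\ell_1},\dots,e_{\ell_m}$. The dimension of the SSCS is
$$\gamma(G,V_\ell)=\min_w\ \dim\mathcal W(-L_w,V_\ell).$$
The network is *completely strong structurally controllable* if $\gamma(G,V_\ell)=n$.

Let $\mathcal Q(G)$ be the set of real matrices that are positive at the edges, zero at the other off-diagonal positions, and arbitrary on the diagonal. The following lemma shows that $\gamma$ is also the minimum over $\mathcal Q(G)$.

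**Lemma 2.1.** *For every $A\in\mathcal Q(G)$, there are positive weights $w$ and a positive diagonal matrix $H$ such that $\mathcal W(-L_w,V_\ell)=H^{-1}\mathcal W(A,V_\ell)$.*

*Proof.* Let $V^*$ be the set of nodes with a path to a leader, and let $F^*=V^*\setminus V_\ell$. Every matrix in $\mathcal Q(G)$ preserves the space of vectors supported on $V^*$. If two such matrices agree on $F^*\times V^*$, their difference maps this space into the range of $B$. They therefore have the same controllable subspace.

For $u\in F^*$, let $\beta_u=1$ if $u$ has an out-neighbor outside $V^*$, and $\beta_u=0$ otherwise. For a large constant $c$, set $h_v=1$ outside $F^*$ and
$$h_{F^*}=(cI-A_{F^*F^*})^{-1}(A_{F^*V_\ell}\mathbf 1+\beta).$$
Shift the diagonal to make $A_{F^*F^*}$ nonnegative and expand the inverse as a Neumann series. This shows that the inverse is nonnegative, with a positive $(u,v)$ entry whenever $F^*$ contains a path from $u$ to $v$. Each $u\in F^*$ has such a path to an in-neighbor of a leader, so $h>0$.

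For edges from $u\in F^*$ to $v\in V^*$, put $w(u,v)=A_{uv}h_v/h_u$. Divide $\beta_u/h_u$ equally among the edges from $u$ to $V\setminus V^*$, if there are any. Give all remaining edges weight one. The weights leaving $u\in F^*$ then sum to $c-A_{uu}$. Hence, with $H=\operatorname{diag}(h)$, the matrix $-L_w$ agrees with $H^{-1}(A-cI)H$ on $F^*\times V^*$. Since $HB=B$, the claim follows. ∎

### D. The Bound Based on Distances and Zero Forcing

A sequence of nodes $v_1,\dots,v_k$ is *pseudo-monotonically increasing* (PMI) if, for each $i$, some leader $\ell$ satisfies $d(v_i,\ell)<\infty$ and $d(v_i,\ell)<d(v_j,\ell)$ for all $j>i$. Let $\delta(G,V_\ell)$ be the largest length of such a sequence [5]. The nodes of a PMI sequence have distinct vectors of distances to the leaders.

In *zero forcing*, the leaders start black and the followers start white. A black node with exactly one white in-neighbor turns that neighbor black. The final black set is denoted by $\operatorname{dset}(G,V_\ell)$. The result we improve is the following.

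**Theorem 2.2** ([1, Theorem 4.2]). *For every network,*
$$\max\{\delta(G,V_\ell),\,|\operatorname{dset}(G,V_\ell)|\}\le\delta(G,\operatorname{dset}(G,V_\ell))\le\gamma(G,V_\ell).$$

## III. Linkage-based Lower Bound: $\lambda(G,V_\ell)$

A single hub can make all distances small, and with them $\delta$. However, only one path in a disjoint family can use the hub. This suggests measuring the route from a node to the leaders while $m-1$ other nodes are routed at the same time.

**Definition (Linkage).** A *linkage* from $S=(u_1,\dots,u_m)\in V^m$ is a family $P$ of $m$ node-disjoint paths in which the $i$th path runs from $u_i$ to $\ell_{\pi(i)}$, for some permutation $\pi$. Its *length* $|P|$ is its number of edges, and its *sign* is $\operatorname{sgn}P=\operatorname{sgn}\pi$. We write $\operatorname{len}(S)$ for the smallest length, with $\operatorname{len}(S)=\infty$ if there is no linkage.

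Every leader ends one of the paths, so $|P|$ is also the number of followers on $P$.

**Definition (Resolved Set).** A *signed set* is a pair $(X,z)$ with $\emptyset\ne X\subseteq V$ and $z:X\to\{\pm1\}$. A *probe* is a tuple $R\in V^{m-1}$. Put
$$d_R(v)=\operatorname{len}(v,R),\qquad d_R(X)=\min_{v\in X}d_R(v),\qquad d_R(\emptyset)=\infty.$$
The probe $R$ *detects* $(X,z)$ if $d_R(X)<\infty$ and $z(v)\operatorname{sgn}P$ has the same value for all $v\in X$ and all linkages $P$ from $(v,R)$ of length $d_R(X)$. A set $U$ is *resolved* if every signed set $(X,z)$ with $X\subseteq U$ is detected by some probe. The largest size of a resolved set is $\lambda(G,V_\ell)$.

Reordering the leaders multiplies all signs by a common factor, so it does not affect detection. For $m=1$, the probe is empty and $d_R$ is the distance to the leader.

To connect these notions with controllability, fix $A\in\mathcal Q(G)$ and define the $n\times m$ rational matrix $T(s)$ by
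$$T_{V_\ell}=I_m,\qquad T_F=(sI-A_{FF})^{-1}A_{FV_\ell}.$$
Equivalently, its follower rows are the unique solution of
$$(s-A_{vv})\,T_v=\sum_{u:\,(v,u)\in E}A_{vu}T_u,\qquad v\in F.\tag{1}$$
For a tuple $S$, let $T_S$ consist of the rows listed in $S$. Let $A(P)$ be the product of the entries of $A$ on the edges of $P$.

Path expansions such as part (b) below are classical. They describe the generic structure at infinity of a system [13], and Ferrero et al. [14] used them with rigid shortest linkages to bound eigenvalue multiplicities. We give the proof to fix the signs.

**Lemma 3.1.** *For every $A\in\mathcal Q(G)$:*

*(a) A real vector $y$ satisfies $y^\top\Gamma=0$ if and only if $y^\top T=0$. In particular, $\dim\mathcal W(A,V_\ell)$ is the dimension of the real span of the rows of $T$.*

*(b) If $\operatorname{len}(S)=\infty$, then $\det T_S=0$. If $\operatorname{len}(S)=k<\infty$, then, as $s\to\infty$,*
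$$\det T_S=s^{-k}\sum_{P\text{ from }S,\ |P|=k}\operatorname{sgn}(P)A(P)+O(s^{-k-1}).\tag{2}$$

*Proof.* (a) By (1), $(sI-A)T=BD$ for an $m\times m$ rational matrix $D$. It is invertible because $T$ has rank $m$. Thus $y^\top T=0$ is equivalent to $y^\top(sI-A)^{-1}B=0$, that is, to $y^\top A^jB=0$ for all $j\ge0$.

(b) Form $M_S$ from $sI-A$ by replacing row $\ell_i$ with $e_{u_i}^\top$ for each $i$. Taking a Schur complement gives
$$\det M_S=\det(sI-A_{FF})\det T_S.$$
A permutation $\rho$ contributing to $\det M_S$ has $\rho(\ell_i)=u_i$. Following $\rho$ from each $u_i$ up to the first leader produces a linkage $P$, and $\rho$ permutes the followers outside $P$. On the nodes of $P$, the permutation $\rho$ has as many cycles as $\pi$, so its sign there is $(-1)^{|P|}\operatorname{sgn}P$. The corresponding entries multiply to $(-1)^{|P|}A(P)$. Therefore
$$\det M_S=\sum_{P\text{ from }S}\operatorname{sgn}(P)A(P)\det(sI-A_{F\setminus P,\,F\setminus P}).$$
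The last determinant is monic of degree $|F|-|P|$, which proves (b). ∎

Next, we show that extra leaders never hinder detection.

**Lemma 3.2.** *A signed set that is detected for the leader set $V_\ell$ is also detected, by some probe, for every larger leader set. Hence $\lambda$ is nondecreasing in the leader set.*

*Proof.* It suffices to add one follower $x$ as the leader $\ell_{m+1}$. Let $R$ detect $(X,z)$, and let $k=d_R(X)$. Let $\mathcal P$ be the set of old linkages of length $k$ from the tuples $(v,R)$ with $v\in X$.

Suppose that some member of $\mathcal P$ avoids $x$. The new linkages from $(v,R,x)$ are exactly the old linkages from $(v,R)$ that avoid $x$, with the one-node path $x$ added. Lengths and signs are unchanged, so $(R,x)$ detects $(X,z)$.

Otherwise, choose a member of $\mathcal P$ and let $x'$ follow $x$ on it. Deleting the edge $(x,x')$ gives a new linkage of length $k-1$ for the probe $(R,x')$. Now let $P'$ be any new linkage from $(v,R,x')$ with $v\in X$ and $|P'|\le k-1$. Its path from $x'$ cannot end at $x$, since the other paths would then form an old linkage shorter than $k$. Adding $(x,x')$ therefore joins two different paths and gives an old linkage $P$ from $(v,R)$ of length at most $k$. Thus $P\in\mathcal P$. The two permutations differ by a transposition, so $\operatorname{sgn}P'=-\operatorname{sgn}P$. Hence $(R,x')$ detects $(X,z)$. ∎

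**Theorem 3.3.** *For every $A\in\mathcal Q(G)$, the rows of $\Gamma$ indexed by a resolved set are linearly independent. Moreover,*
$$\delta(G,V_\ell)\le\lambda(G,V_\ell)\le\gamma(G,V_\ell).$$

*Proof.* Suppose that $y^\top\Gamma=0$, where the support $X$ of $y$ is a nonempty subset of a resolved set. Let $R$ detect $(X,\operatorname{sgn}y)$. By Lemma 3.1(a) and the linearity of a determinant in its first row,
$$\sum_{v\in X}y_v\det T_{(v,R)}=0.$$
By (2), the coefficient of $s^{-d_R(X)}$ on the left is a nonempty sum of terms $y_v\operatorname{sgn}(P)A(P)$. These terms are nonzero and have the same sign, a contradiction. This proves independence, and with it $\lambda\le\gamma$.

Now let $X$ be a nonempty set of nodes from a PMI sequence. Its earliest member has a finite distance to some leader $\ell$ and is strictly closer to $\ell$ than the other members. If $\ell$ were the only leader, every signing of $X$ would be detected. By Lemma 3.2, the same holds for $V_\ell$. The nodes of the sequence therefore form a resolved set, so $\delta\le\lambda$. ∎

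## IV. Combined Bound: $\lambda(G,\operatorname{cset}(G,V_\ell))$

Zero forcing uses only the fact that the weights are nonzero. We now give a rule that also uses their positivity.

**Definition (Collective Forcing).** Start with the leaders black and the followers white. A black node is *active* if it has a white in-neighbor. A set $K$ of active nodes is *splittable* if the white nodes can be given signs so that every node in $K$ has white in-neighbors of both signs. As long as an unsplittable set exists, choose an inclusion-minimal one and color all its white in-neighbors black. The final black set is $\operatorname{cset}(G,V_\ell)$.

The steps with $|K|=1$ are exactly those of zero forcing. The next theorem shows that the outcome does not depend on the choices made. Its rank argument is the one Seymour [16] used for minimal non-two-colorable hypergraphs. Obstructions given by sign vectors are standard for $L$-matrices [15] and in sign controllability [10].

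**Theorem 4.1.** *At most $m$ nodes are active at any stage of collective forcing, and*
$$\operatorname{cset}(G,V_\ell)=\{v:\ e_v\in\mathcal W(-L_w,V_\ell)\text{ for all positive }w\}.\tag{3}$$

*Proof.* Fix $A=-L_w$ and write $\mathcal W=\mathcal W(A,V_\ell)$. Suppose that $e_v\in\mathcal W$ for every black node $v$, as is true initially. Let $K$ be a minimal unsplittable set, and let $C$ be the set of its white in-neighbors.

We claim that $A_{CK}$ has independent rows. Suppose that $y^\top A_{CK}=0$ with $y\ne0$. The nodes of $K$ with no in-neighbor in the support of $y$ form a proper subset $K'$, so some signing splits $K'$. Overwrite this signing with $\operatorname{sgn}y$ on the support of $y$. It still splits $K'$. Since the weights are positive, every node of $K\setminus K'$ has in-neighbors on which $y$ takes both signs. The new signing thus splits $K$, a contradiction.

It follows that $|C|\le|K|$ and that the columns of $A_{CK}$ span $\mathbb R^C$. Column $v$, padded with zeros, differs from $Ae_v\in\mathcal W$ by a vector supported on black nodes. Hence $e_u\in\mathcal W$ for all $u\in C$, and induction gives the inclusion $\subseteq$ in (3). Each step deactivates $K$ and creates at most $|C|$ active nodes, so the number of active nodes never increases.

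For the reverse inclusion, let $Z$ be the final black set. Choose a signing $z$ of $V\setminus Z$ that splits all active nodes, and extend it by zero on $Z$. We construct $A\in\mathcal Q(G)$ with $z^\top A=0$, one column $v$ at a time.

- If $v\in Z$ is inactive, any positive edge entries work.
- If $v\in Z$ is active, it has in-neighbors of both signs, so positive edge entries can be chosen to cancel.
- If $v\notin Z$, take any positive edge entries and solve for $A_{vv}$, using $z_v\neq 0$.

Since $z^\top B=0$, the vector $z$ is orthogonal to $\mathcal W(A,V_\ell)$. With $w$ and $H$ from Lemma 2.1, $Hz$ is orthogonal to $\mathcal W(-L_w,V_\ell)$. This subspace therefore contains no $e_v$ with $v\notin Z$. ∎

We define the new combined bound as
$$\Lambda(G,V_\ell)=\lambda(G,\operatorname{cset}(G,V_\ell)).$$

**Theorem 4.2.** *For every network $G$ with leaders $V_\ell$,*
$$\max\{\delta(G,\operatorname{dset}(G,V_\ell)),\ \lambda(G,V_\ell)\}\ \le\ \Lambda(G,V_\ell)\ \le\ \gamma(G,V_\ell).$$
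*Furthermore,*
$$\Lambda(G,V_\ell)=n\iff\gamma(G,V_\ell)=n\iff\operatorname{cset}(G,V_\ell)=V.$$

*Proof.* Write $D=\operatorname{dset}(G,V_\ell)$ and $Z=\operatorname{cset}(G,V_\ell)$. No node of $Z$ has exactly one in-neighbor outside $Z$, so zero forcing cannot leave $Z$. Thus $V_\ell\subseteq D\subseteq Z$. Theorem 3.3 and Lemma 3.2 give $\lambda(G,V_\ell)\le\lambda(G,Z)$ and
$$\delta(G,D)\le\lambda(G,D)\le\lambda(G,Z)\le\gamma(G,Z).$$
By (3), $\mathcal W(-L_w,Z)=\mathcal W(-L_w,V_\ell)$ for every $w$. Hence $\gamma(G,Z)=\gamma(G,V_\ell)$, which proves the inequalities.

In particular, $\Lambda=n$ implies $\gamma=n$, and this implies $Z=V$ by (3). Finally, $Z=V$ gives $\Lambda\ge\delta(G,V)=n$. ∎

**Remark 4.3.** By (3), promoting any node outside $\operatorname{cset}(G,V_\ell)$ to a leader changes the controllable subspace for some weights. In this sense, the forcing step cannot be improved further.

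## V. Comparison of Bounds

### A. Size of the Improvement

Either new ingredient alone can raise the bound from a constant to the true value.

**Theorem 5.1.** *For every $n\ge8$, there are connected undirected networks with $n$ nodes and*

*(a) two leaders, where no forcing step is possible, $\delta(G,\operatorname{dset}(G,V_\ell))=5$, and $\Lambda=\gamma=n-1$;*

*(b) three leaders, where $\delta(G,\operatorname{dset}(G,V_\ell))=7$ and $|\operatorname{cset}(G,V_\ell)|=\Lambda=\gamma=n$.*

*Proof.* Take a path $u_1,\dots,u_k$, a hub $a$ adjacent to every $u_i$, and a further node $b$. Join $\ell_1$ to $u_1$ and $a$, and join $\ell_2$ to $a$ and $b$.

(a) Let $k=n-4$. Giving $a$ one sign and $u_1,b$ the other splits both leaders. Hence $\operatorname{cset}=\operatorname{dset}=V_\ell$, and $\gamma\le n-1$ by Theorem 4.2.

The distance vectors of $a$, $b$, $u_1$, and $u_i$ ($i\ge2$) are $(1,1)$, $(3,1)$, $(1,2)$, and $(2,2)$. These four cannot all occur in a PMI sequence, because the minimum of each coordinate is attained twice. The sequence $\ell_1,\ell_2,b,u_1,u_2$ is PMI, so $\delta=5$.

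It remains to show that $V\setminus\{b\}$ is resolved. Let $X$ be a nonempty subset with any signing. If $X$ contains a leader, use the other leader as the probe. There is then a unique linkage of length zero. If $X$ contains $a$ but no leader, use the probe $\ell_1$. The unique shortest linkage then has length one and starts from $(a,\ell_1)$.

Otherwise $X\subseteq\{u_1,\dots,u_k\}$, and we use the probe $a$. The only linkage from $(u_i,a)$ consists of the paths $u_i\cdots u_1\ell_1$ and $a\ell_2$. Its length is $i+1$, so the shortest linkage is again unique.

(b) Let $k=n-5$, and add a leader $\ell_3$ adjacent to $b$ and $u_1$. Every leader has two white in-neighbors, so $\operatorname{dset}=V_\ell$. The distance vectors of $a$, $b$, $u_1$, $u_2$, and $u_i$ ($i\ge3$) are
$$(1,1,2),\quad(3,1,1),\quad(1,2,1),\quad(2,2,2),\quad(2,2,3).$$
The first three cannot all occur in a PMI sequence, for the same reason as before. The sequence $\ell_1,\ell_2,\ell_3,b,u_1,u_2,u_3$ is PMI, so $\delta=7$.

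Splitting all three leaders would require $a,b,u_1$ to have pairwise different signs, whereas any two leaders can be split. The leaders therefore force $a,b,u_1$ together. Each $u_i$ with $i<k$ then forces $u_{i+1}$, so $\operatorname{cset}=V$. ∎

### B. Networks on Which the Bound Is Exact

Theorem 4.2 gives $\Lambda=\gamma$ whenever $\gamma=n$. We now give two classes on which equality holds whatever the value of $\gamma$.

For a single leader, the lower bound in the next theorem is known [4], [5]. We prove that it is attained on every graph. The proof perturbs a solution on a subgraph, as in the Jacobian method for inverse eigenvalue problems [17].

**Theorem 5.2.** *Let $V_\ell=\{\ell\}$, and let $r$ be the largest finite value of $d(v,\ell)$. Then*
$$\delta(G,V_\ell)=\Lambda(G,V_\ell)=\gamma(G,V_\ell)=r+1.$$

*Proof.* The nodes of a shortest path of length $r$, listed from $\ell$ outward, form a PMI sequence. By Lemma 2.1, it therefore suffices to find $A\in\mathcal Q(G)$ with $\dim\mathcal W(A,V_\ell)\le r+1$.

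Let $F^*$ be the set of followers at finite distance from $\ell$. For $v\in F^*$, put $k_v=r-d(v,\ell)$, and call an out-neighbor of $v$ a *parent* if it is closer to $\ell$. Give the edges from $v$ to its parents equal entries summing to one. Give every other edge the entry $t$.

Let $q_k(s)=\prod_{i=1}^k(s-i)$. Fix $p_\ell=q_r$, and fix $p_v=0$ if $d(v,\ell)=\infty$. For $v\in F^*$, we seek a real number $a_v$ and a real polynomial $p_v$ of degree at most $k_v$ such that
$$(s-a_v)p_v-\sum_{u:\,(v,u)\in E}A_{vu}(t)\,p_u=0.\tag{4}$$
Every out-neighbor $u$ satisfies $d(u,\ell)\ge d(v,\ell)-1$, so the left side has degree at most $k_v+1$. Thus node $v$ contributes $k_v+2$ scalar equations and $k_v+2$ unknowns.

At $t=0$, a solution is $p_v=q_{k_v}$ and $a_v=k_v+1$. With the nodes ordered by distance, the Jacobian at this solution is block triangular. The diagonal block of $v$ is the linear map
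$$(\alpha,f)\mapsto(s-k_v-1)f-\alpha q_{k_v},\qquad \alpha\in\mathbb R,\quad\deg f\le k_v.$$
If the image is zero, evaluating at $s=k_v+1$ gives $\alpha=0$, and then $f=0$. The Jacobian is therefore invertible. By the implicit function theorem, (4) has a solution for some $t>0$.

Take this $t$, set $A_{vv}=a_v$ for $v\in F^*$, and set the other diagonal entries to zero. Then $A\in\mathcal Q(G)$, and $T_v=p_v/q_r$ solves (1). The numerators lie in a real space of dimension $r+1$, so Lemma 3.1(a) completes the proof. ∎

Call a network *crossing-free layered* if $V$ can be partitioned into linearly ordered layers $V_0=V_\ell,V_1,\dots,V_h$ with two properties. Every edge goes from some $V_t$ to $V_{t-1}$. No two edges $(u,v)$ and $(u',v')$ between the same layers have $u<u'$ and $v>v'$.

**Theorem 5.3.** *In a crossing-free layered network, let $\kappa_t$ be the largest number of node-disjoint paths from $V_t$ to $V_0$. Then*
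$$\Lambda(G,V_\ell)=\gamma(G,V_\ell)=\sum_{t=0}^h\kappa_t.$$

*Proof.* For each $t$, choose $\kappa_t$ such paths, with initial nodes $U_t$ and final nodes $J_t$. We show that $U=\bigcup_tU_t$ is resolved. Given a nonempty $X\subseteq U$, take $v\in X\cap U_t$ with $t$ as small as possible. Let $R$ list $(U_t\setminus\{v\})\cup(V_\ell\setminus J_t)$.

There is a linkage from $(v,R)$. Every such linkage joins $U_t$ to $J_t$ in order, so they all have the same sign. There is no linkage from $(u,R)$ for $u\in U_t\setminus\{v\}$, since that tuple repeats a node. For $u$ in a later layer, any linkage from $(u,R)$ is longer, because a path from $V_j$ to $V_0$ has length $j$. Thus $R$ detects every signing of $X$, and $\Lambda\ge\lambda(G,V_\ell)\ge\sum_t\kappa_t$.

Conversely, let $A$ be the adjacency matrix of $G$. By (1), $T_v=s^{-t}c_v$ for $v\in V_t$, with constant row vectors $c_v$. Any $k$ independent vectors $c_v$ from one layer can be completed by $m-k$ leader rows to a tuple $S$ with $\det T_S\ne0$. Lemma 3.1(b) then gives a linkage from $S$, so $k\le\kappa_t$. Lemmas 3.1(a) and 2.1 now give $\gamma\le\sum_t\kappa_t$. ∎

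**Remark 5.4.** The bound of [1] can be far from exact on this class. Consider the lattice strip with nodes $(t,x)$, where $0\le t\le h$, $0\le x\le2m$, and $t+x$ is odd. Its edges go from $(t,x)$ to those of $(t-1,x\pm1)$ that exist, and its $m$ leaders form the layer $t=0$. Theorem 5.3 gives $\Lambda=\gamma=m(h+1)$. Zero forcing makes no step, and all nodes in a layer $t\ge2m-1$ share one distance vector. Hence the bound of [1] is at most $h+2m^2$.

## VI. Computation of the Bounds

### A. A Fixed Number of Leaders

The definition of $\lambda$ involves exponentially many signed sets. We show that resolved sets can be built from blocks of at most $m$ nodes, and that at most $m$ nodes summarize the part already built. The second fact is in the spirit of representative sets in matroids [18].

The *profile* of $X\subseteq V$ is the vector $\phi(X)=(d_R(X))_R$, indexed by probes. A nonempty set $C$ is *admissible* for a profile $\phi$ if every signed set $(X,z)$ with $X\subseteq C$ is detected by a probe $R$ with $d_R(X)<\phi_R$.

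**Lemma 6.1.**

*(a) Every $X\subseteq V$ has a subset of size at most $m$ with the same profile.*

*(b) If $U$ is resolved and $C$ is admissible for $\phi(U)$, then $C\cap U=\emptyset$ and $C\cup U$ is resolved.*

*(c) Every nonempty resolved set $U$ has a subset $C$ with $|C|\le m$ that is admissible for $\phi(U\setminus C)$.*

*Proof.* Distinct linkages from a tuple have distinct edge sets, so the sum in (2) is a nonzero polynomial in the edge entries. Fix $A\in\mathcal Q(G)$ at which none of these finitely many polynomials vanishes. Then $\det T_{(v,R)}$ has degree exactly $-d_R(v)$. Here the degree of a rational function is that of its numerator minus that of its denominator, and zero has degree $-\infty$.

(a) Let $k\le m$ be the rank over $\mathbb R(s)$ of the rows indexed by $X$. Among their $k\times k$ minors, take one of largest degree, and let $X'$ be its set of rows ($X'=\emptyset$ if $k=0$). By Cramer's rule,
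$$T_v=\sum_{u\in X'}c_{vu}(s)\,T_u,\qquad\deg c_{vu}\le0,\qquad v\in X.\tag{5}$$
Substituting (5) into $\det T_{(v,R)}$ gives $d_R(v)\ge d_R(X')$ for every $R$. Hence $\phi(X')=\phi(X)$.

(b) Each $v\in C$ has $d_R(v)<d_R(U)$ for some $R$, so $v\notin U$. If a signed subset of $C\cup U$ meets $C$, take the probe that admissibility provides for its restriction to $C$. This probe detects the whole signed set, since nodes of $U$ give only longer linkages. All other signed subsets lie in $U$.

(c) Choose an inclusion-minimal family $\mathcal R$ of probes such that every signing of the whole set $U$ is detected by a member of $\mathcal R$. For $R\in\mathcal R$, minimality gives $d_R(U)<\infty$. Let $U_R$ be the set of nodes of $U$ attaining this minimum, and let $C=\bigcup_{R\in\mathcal R}U_R$. Whether $R$ detects a signing of $U$ depends only on the signs on $U_R$.

Let $(X,z)$ be a signed subset of $C$. The probes with $U_R\cap X=\emptyset$ form a proper subfamily of $\mathcal R$, so some signing of $U$ is detected by none of them. This remains true after we overwrite that signing with $z$ on $X$. The new signing is therefore detected by some $R\in\mathcal R$ with $U_R\cap X\ne\emptyset$. This probe detects $(X,z)$, and
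$$d_R(X)=d_R(U)<d_R(U\setminus C).$$
Thus $C$ is admissible for $\phi(U\setminus C)$.

To bound $|C|$, consider the real matrix
$$\Phi_{vR}=\lim_{s\to\infty}s^{d_R(U)}\det T_{(v,R)},\qquad v\in U,\quad R\in\mathcal R.$$
By (5) applied to $U$, its rank is at most $m$. If $y\ne0$ is supported in $C$, the preceding paragraph applied to $\operatorname{sgn}y$ gives a column $R$ with $\sum_vy_v\Phi_{vR}\ne0$, by (2). The rows indexed by $C$ are therefore independent, so $|C|\le m$. ∎

**Theorem 6.2.** *The bound $\Lambda(G,V_\ell)$ can be computed in $n^{O(m)}$ time.*

*Proof.* *Forcing.* By Theorem 4.1, there are at most $2^m$ sets of active nodes at each stage. To test whether one is splittable, try all choices of one positive and one negative white in-neighbor for each member. There are at most $n^{2m}$ choices. Hence $Z=\operatorname{cset}(G,V_\ell)$ is found in $n^{O(m)}$ time.

*Removing inactive leaders.* Take $Z$ as the leader set, and let $x\in Z$ be inactive. Every linkage contains $x$ as a one-node path. The probe listing the other leaders detects every signed set containing $x$. A signed set avoiding $x$ can be detected only by a probe containing $x$, so it is detected exactly when it is detected in $G-x$ with leaders $Z\setminus\{x\}$. Consequently,
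$$\lambda(G,Z)=1+\lambda(G-x,Z\setminus\{x\}),$$
where the last term is zero if no leader remains. Repeating this step leaves at most $m$ leaders. It thus suffices to compute $\lambda$ for a network with $m$ leaders.

*Lengths and signs.* For each of the $n^m$ tuples $S$, consider the assignment problem on the nonzero positions of the matrix $M_S$ from Lemma 3.1. Off-diagonal positions in follower rows cost one, and all other positions cost zero. The optimal assignments correspond exactly to the shortest linkages, with all other followers fixed. This gives $\operatorname{len}(S)$.

By linear programming duality, the optimal assignments are those that use only positions tight for a fixed optimal dual solution. Put $-1$ at the tight positions of cost one, $+1$ at the other tight positions, and zero elsewhere. The nonzero terms in the determinant of this matrix are the signs of the shortest linkages. Robertson, Seymour, and Thomas [19] give a polynomial-time test for sign-nonsingularity, that is, for whether a determinant expansion has nonzero terms and all of them have the same sign. This test and one optimal assignment tell us whether the shortest linkages from $S$ share a sign, and which one. With these data, detection can be checked directly.

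*Dynamic programming.* By Lemma 6.1(a), there are at most $(n+1)^m$ profiles, and we can list them all. Whenever $C$ is admissible for $\phi$ and $|C|\le m$, draw an arc of weight $|C|$ from $\phi$ to the coordinatewise minimum of $\phi$ and $\phi(C)$. Testing one arc involves at most $3^m$ signed sets and $n^{m-1}$ probes. The resulting graph is acyclic, since every arc lowers some coordinate and raises none.

By Lemma 6.1(b), the blocks along any path from $\phi(\emptyset)$ are disjoint and their union is resolved. Subsets of resolved sets are resolved, so Lemma 6.1(c) shows that every resolved set arises in this way. Hence $\lambda$ is the largest weight of a path from $\phi(\emptyset)$, which is found in $n^{O(m)}$ time. ∎

### B. Hardness of the Exact Value

Theorem 5.2 determines $\gamma$ for one leader. We now show that a second leader makes it hard even to approximate.

**Theorem 6.3.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\gamma(G,V_\ell)\le6$ from $\gamma(G,V_\ell)\ge n^{1-\varepsilon}$, even for acyclic networks with two leaders.*

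*Proof.* Satisfiability is NP-complete for formulas in which each clause has only positive or only negative literals [20, Problem LO2]. Take such a formula with $N$ variables and $M$ nonempty clauses, including clauses of both kinds. For an integer $\tau\ge1$ chosen below, we attach the following nodes to the leaders $\ell_1,\ell_2$.

- Nodes $g_1,g_2$ have the edges $(g_1,\ell_1)$ and $(g_2,\ell_2)$.
- Each variable node $x_i$ has edges to both leaders.
- Each clause node $c_j$ has edges to its variables. It also has an edge to $g_2$ if the clause is positive, and to $g_1$ if it is negative.
- For $j<M$ and $1\le i\le\tau$, a node $y_{j,i}$ has edges to $y_{j,i-1}$ and $c_{j+1}$, where $y_{j,0}=c_j$.

Suppose first that the formula has a satisfying assignment. We choose $A\in\mathcal Q(G)$, with zero diagonal entries unless stated otherwise. Arrange that $T_{g_1}=(1,0)/s$ and $T_{g_2}=(0,1)/s$. Let $T_{x_i}=(2,1)/s$ for true variables and $T_{x_i}=(1,2)/s$ for false ones. Each clause node then has an out-neighbor whose first coefficient is larger and one whose second coefficient is larger. Suitable positive entries therefore give $T_{c_j}=(1,1)/s^2$ for all $j$.

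Give both edges leaving $y_{j,1}$ the entry $1/2$. For $i\ge2$, give both edges leaving $y_{j,i}$ the entry 1, and set its diagonal entry to $-1$. By (1), every $T_{y_{j,i}}$ with $i\ge1$ equals $(1,1)/s^3$. The rows of $T$ span a real space of dimension six, so $\gamma\le6$ by Lemmas 3.1(a) and 2.1.

Now suppose that the formula is unsatisfiable, and take any $A\in\mathcal Q(G)$. Consider the nonzero nonnegative vector $\lim_{s\to\infty}sT_v$ for $v=g_1,g_2,x_i$, and $\lim_{s\to\infty}s^2T_v$ for $v=c_j$. Let $\theta_v$ be its first entry divided by the sum of its entries. Then $\theta_{g_1}=1$, $\theta_{g_2}=0$, and $0<\theta_{x_i}<1$. By (1), each $\theta_{c_j}$ is an average, with positive coefficients, of the values at the out-neighbors of $c_j$.

Assume that all $\theta_{c_j}$ have a common value $\theta$, which must lie in $(0,1)$. Then every positive clause contains a variable with $\theta_{x_i}>\theta$, and every negative clause contains one with $\theta_{x_i}<\theta$. Setting $x_i$ true exactly when $\theta_{x_i}>\theta$ satisfies the formula, a contradiction. Hence $\theta_{c_j}\ne\theta_{c_{j+1}}$ for some $j$.

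For this $j$, put $f_i=\det T_{(y_{j,i},\,c_{j+1})}$. Then $f_0\ne0$, and (1) gives
$$f_i=\frac{A_{y_{j,i},\,y_{j,i-1}}}{s-A_{y_{j,i},\,y_{j,i}}}\,f_{i-1}.$$
The functions $f_1,\dots,f_\tau$ are nonzero and have distinct degrees. The rows $T_{y_{j,1}},\dots,T_{y_{j,\tau}}$ are therefore independent over $\mathbb R$, so $\gamma\ge\tau$.

Finally, let $k=N+2M+4$ and $\tau=k^{\lceil1/\varepsilon\rceil}$. The construction has polynomial size, with $\tau\le n\le k\tau$ and $k\le n^\varepsilon$. Hence $\tau\ge n^{1-\varepsilon}$. ∎

## VII. Conclusion

We gave a lower bound on the dimension of the SSCS that is never smaller than the combined bound of [1] and can exceed it by a factor of order $n$. When each directed edge has its own positive weight, the new bound is exact for completely strong structurally controllable networks, single-leader networks, and crossing-free layered networks. It takes polynomial time for any fixed number of leaders. Unless P = NP, no bound with that running time is exact for all two-leader networks.

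Two questions remain open here. One is whether $\Lambda$ can be computed in time $f(m)\,n^{O(1)}$. The other is which of the exactness results survive when opposite edges must have equal weights.
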